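# Near-Optimal Distributed Matrix Tracking via Monotone Double Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed matrix tracking, $d$-dimensional rows arrive at $M$ agents, and a server must approximate their covariance matrix at every moment. Randomization lowers the cost of tracking a count from order $M/\varepsilon$ to order $\sqrt M/\varepsilon$. No such saving has been known for matrices since Ghashami, Phillips and Li introduced the problem in 2014. This paper obtains the saving and determines the communication complexity up to logarithmic factors. We use a relative error with a rank parameter $k$: the case $k=1$ implies the original additive guarantee, general $k$ supports rank-$k$ PCA, and $k=d$ is regularized spectral approximation. The deterministic complexity is $\widetilde\Theta(Mkd/\varepsilon)$ bits, and the randomized complexity is

$$\widetilde\Theta\Big(kd\,\min\{\sqrt M/\varepsilon,\ 1/\varepsilon^2\}+Mk^2\Big).$$

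Our protocol adapts the compensated double sketch that Yang, Xie, Liu and Lian designed for federated bandits. The double sketch gives all agents a common metric that only grows. An agent can then erase its accumulated error along a sampled row, and monotonicity makes these erasures telescope.

## 1 Introduction

Distributed monitoring [1] asks a server to follow a function of several data streams with little communication. For counts and item frequencies the problem is well understood. Deterministic protocols need $\widetilde\Theta(M/\varepsilon)$ communication [2], and the randomized protocol of Huang, Yi and Zhang achieves the optimal $\widetilde\Theta(\sqrt M/\varepsilon)$ when $M\le\varepsilon^{-2}$ [3].

Ghashami, Phillips and Li [4] posed the matrix version, in which the covariance matrix must be tracked to within $\varepsilon$ times its trace. They carried three frequency protocols over to matrices and obtained the costs $\widetilde O(Md/\varepsilon)$ and $\widetilde O(M+d/\varepsilon^2)$. They also showed that their fourth protocol, the one with rate $\sqrt M/\varepsilon$, has no direct extension. To our knowledge it has remained open whether this rate is attainable. The recent AeroSketch framework [5] still communicates $\widetilde O(Md/\varepsilon)$.

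Two difficulties stand in the way. First, the randomized counter clears an agent's whole error with every message, whereas clearing a matrix error takes $d^2$ numbers. Second, PCA and regression need relative error. The importance of a row then depends on the global covariance matrix, which the agent does not hold.

The federated bandit algorithm FSCLB of Yang, Xie, Liu and Lian [6] suggests a way forward. It evaluates a determinant trigger on a spectrally compensated sketch and sketches the uploads again at the server. The matrix returned to the agents is therefore both compact and monotone. In [6], monotonicity keeps the trigger valid. We show that it also lets an agent clear its error one direction at a time.

We call the resulting protocol Double-Sketch Matrix Tracking (DSMT). Our contributions are the following.

**Algorithmic framework.**

1) *One direction per trigger.* An agent uploads only the direction that fires the determinant test, and the compensation term sets the regularizer. This alone gives a near-optimal deterministic protocol.

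2) *A common metric from the double sketch.* The server applies the same procedure to the uploads. Over the whole stream each agent downloads $\widetilde O(k)$ vectors, which define a monotone constant-factor approximation of the regularized covariance matrix.

3) *Sampling with erasure.* When a row is sampled, the agent projects its error away from that row in the common metric. The correction has rank two and keeps the estimate unbiased.

**Theoretical analysis.** We prove upper and lower bounds that match up to logarithmic factors for every number of agents and every rank parameter (Table 1). The term $Mk^2$ has a notable consequence. Tracking a constant-factor spectral approximation needs $\widetilde\Omega(Md^2)$ bits, although computing one once takes only $\widetilde O(Md+d^2)$ [10].

**Table 1: Summary of results, in bits.**

| Protocol | Error | Randomized | Communication | Lower bound |
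|---|---|---|---|---|
| P2 [4] | additive | no | $\widetilde O(Md/\varepsilon)$ | one-shot bound [9] |
| P3 [4] | additive | yes | $\widetilde O(M+d/\varepsilon^2)$ | |
| Online row sampling [12, 13] | relative | yes | $\widetilde O(Mkd+kd/\varepsilon^2)$ | |
| **This paper** | additive | yes | $\widetilde O(M+\sqrt M d/\varepsilon)$ | matching for $M\le\varepsilon^{-2}$ |
| **This paper** | relative | no | $\widetilde O(Mkd/\varepsilon)$ | matching |
| **This paper** | relative | yes | $\widetilde O(kd\min\{\sqrt M/\varepsilon,\varepsilon^{-2}\}+Mk^2)$ | matching |

The third row is the direct distributed adaptation of [12, 13], in which a constant-accuracy sample is broadcast.

## 2 Related Work

**Distributed tracking.** The closest works are [3] and [4]. In dimension one, our erasure step is the estimator of [3]. Uploading heavy directions one at a time comes from protocol P2 of [4], which compares them with a scalar threshold.

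**One-shot distributed sketching.** Huang, Lin, Zhang and Zhang [9] give a randomized one-shot covariance sketch of cost $\widetilde O(Mkd+\sqrt M kd/\varepsilon)$ and an almost tight deterministic lower bound. Their guarantee has no multiplicative term, so it would force exact tracking of any stream of rank at most $k$. Ghadiri et al. [10] obtain the one-shot cost $\widetilde O(Md+d^2)$ for constant-accuracy regression and subspace embeddings with short entries.

**Sketches and determinant triggers.** Frequent Directions (FD) is analyzed in [8], and its compensated form SCFD is due to Chen et al. [7]. Determinant triggers come from linear bandits [14, 15], and FSCLB [6] combines them with SCFD and a second sketch. We borrow this design and prove the properties we need from scratch. Our error measure is that of ridge leverage score sampling [11], and the log-determinant bound on sums of scores follows [12, 13].

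**Other techniques.** The map $E\mapsto PEP^\top$ that we use is the error recursion of symmetric rank-two quasi-Newton updates, whose randomized form is studied in [16]. AeroSketch [5] stores corrections of a similar shape. Our lower bounds use phases as in [3], symmetrization [21, 22], the information cost of AND [19], and the prefix–suffix conditioning of [20].

## 3 Preliminaries

### 3.1 Notation and Definition

Vectors are columns, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\pm A\preceq B$ for $-B\preceq A\preceq B$, and $(A)_+$ for the positive part of a symmetric matrix. For $A\succeq0$, let $\sigma_i(A)$ be its $i$-th largest eigenvalue, which is zero if $i$ exceeds the dimension. Fix $1\le k\le d$ and put

$$\operatorname{tail}(A)=\sum_{i>k}\sigma_i(A)=\min_\Pi\operatorname{tr}(\Pi A),$$

where $\Pi$ ranges over orthogonal projections of corank $k$. The second expression shows that $\operatorname{tail}$ is monotone and superadditive.

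### 3.2 Problem Setting

**Matrix tracking.** In round $t\le T$, an agent $m_t\in[M]$ receives a row $x_t\in\mathbb R^d$. Given $\lambda>0$, define

$$C_t=\sum_{s\le t}x_sx_s^\top,\qquad V_t=C_t+\Big(\lambda+\frac{\operatorname{tail}(C_t)}k\Big)I.$$

For $0<\varepsilon\le1/2$, the server must maintain a symmetric matrix $\widehat C_t$ with

$$\pm(\widehat C_t-C_t)\preceq\varepsilon V_t\qquad\text{for all }t\le T.\tag{1}$$

A randomized protocol must satisfy (1) with probability at least $1-\delta$.

**Assumption 3.1.** Every row satisfies $\|x_t\|\le L$.

**Assumption 3.2.** The sequence $(m_t,x_t)$ is arbitrary but does not depend on the protocol's coins.

Set $\Lambda=\ln(2+dMTL^2/\lambda)$ and $\gamma=\ln(4dT/\delta)$. A tilde hides factors polynomial in $\Lambda$, $\gamma$ and $\log(M/\varepsilon)$.

**Communication model.** Agents talk only to the server. In each round the active agent may write to the server. The server may then write to any agents, one at a time, and they may reply. All exchanges end before the next round. Local computation and public coins are free, and a broadcast counts as $M$ messages.

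Each message is charged for its content and for an $O(\log(2MT))$-bit header naming the round, agent and direction. The list of messages is the *log*, encoded so that one end bit makes it prefix-free. The *cost* is the expected length of the log on the worst stream.

**Sketch.** FD with size $l$ keeps a matrix $R\succeq0$ of rank less than $l$. It adds $xx^\top$ and then subtracts the $l$-th eigenvalue from all nonzero eigenvalues. SCFD also records the sum $\rho$ of the subtracted values.

## 4 Algorithm

DSMT has three layers, whose notation is collected in Table 2. Proofs are in the Appendix.

**Table 2: Notation.**

| Symbol | Meaning |
|---|---|
| $R,\ \rho$ | retained sketch and its compensation |
| $B,\ \nu$ | covariance of the released vectors, and the regularizer |
| $W_t$ | common metric in round $t$ |
| $\tau_t$ | score $x_t^\top W_t^{-1}x_t$ of the current row |
| $E_m$ | contribution of agent $m$ to $\widehat C_t-C_t$ |

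### 4.1 Determinant Trigger and Data Upload

> **Algorithm 1: Triggered sketch $\mathsf{TS}(\alpha,\nu_0)$, for $0<\alpha\le1$ and $\nu_0>0$**
>
> Initialize $l=k+\lceil k/\alpha\rceil$, $R=B=0$, $\rho=0$, $\nu=\nu_0$. On input $x$:
>
> 1. Set $R\leftarrow R+xx^\top$, $\ \sigma\leftarrow\sigma_l(R)$, $\ R\leftarrow(R-\sigma I)_+$, $\ \rho\leftarrow\rho+\sigma$.
> 2. While $\operatorname{tail}(B)+(l-k)\rho>k\nu$, double $\nu$.
> 3. If some $y$ satisfies $yy^\top\preceq R$ and $\det(B+\nu I+yy^\top)>(1+\alpha)\det(B+\nu I)$, then **release** $y$, set $R\leftarrow R-yy^\top$ and $B\leftarrow B+yy^\top$, and return to line 2.

The determinant test says that $y^\top(B+\nu I)^{-1}y>\alpha$. If $v^\top Rv>\alpha v^\top(B+\nu I)v$ for some $v$, then $y=Rv/\sqrt{v^\top Rv}$ meets both conditions of line 3, by Cauchy–Schwarz. A generalized eigenvector therefore implements the test. We break ties by a fixed rule. When the procedure stops,

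$$R\preceq\alpha(B+\nu I).\tag{2}$$

**Lemma 4.1.** *Let $C$ be the covariance of the inputs so far. The quantities $B$ and $\nu$ never decrease, and after each input:*

*(a) $B\preceq C\preceq(1+\alpha)B+2\alpha\nu I$ and $\nu\le\max\{\nu_0,\,2\operatorname{tail}(C)/k\}$.*

*(b) The number of released vectors is $O\big(\frac k\alpha\ln(2+\operatorname{tr}C/\nu_0)\big)$.*

*(c) If $\alpha=1$, then $\operatorname{tail}(B)\le k\nu$, and $\operatorname{tr}(\Pi C)\le3\operatorname{tr}(\Pi B)+6k\nu$ for every orthogonal projection $\Pi$.*

In the **deterministic protocol**, every agent runs $\mathsf{TS}(\varepsilon/4,\lambda/M)$ and uploads what it releases. The server outputs $\widehat C_t=\sum_mB_m$.

### 4.2 Double Sketch on Server

Forwarding every upload to every agent would cost order $M^2k$ vectors. A second sketch removes one factor of $M$.

> **Algorithm 2: Common metric**
>
> 1. Agent $m$ runs $\mathsf{TS}(1,\lambda/M)$. It uploads every released vector and every new value of $\nu_m$.
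> 2. The server feeds the uploaded vectors to its own $\mathsf{TS}(1,\lambda)$, whose state includes $B^{ser}$ and $\nu^{ser}$.
> 3. Let $\Delta$ be the least number $2^i\lambda$, with $i$ an integer, that is at least $\nu^{ser}+\sum_m\nu_m$.
> 4. The server broadcasts its released vectors and every new value of $\Delta$.
>
> Once $x_t$ has been processed, everyone holds $W_t=B^{ser}+\Delta I$.

**Lemma 4.2.** *Algorithm 2 is deterministic and sends $O(Mk\Lambda)$ vectors and scalars. Moreover,*

$$W_1\preceq W_2\preceq\cdots,\qquad \tfrac1{32}V_t\preceq W_t\preceq8V_t,\qquad\sum_{t\le T}x_t^\top W_t^{-1}x_t=O(k\Lambda).$$

### 4.3 Sampling with Erasure

> **Algorithm 3: DSMT**
>
> Initialize $\theta=\varepsilon/\big(8(2\sqrt{M\gamma}+\gamma)\big)$, $\widehat C=0$, and $E_m=0$ for all $m$. In round $t$, with $m=m_t$:
>
> 1. Run Algorithm 2 on $x_t$. Set $\tau_t=x_t^\top W_t^{-1}x_t$ and $p_t=\tau_t/\theta$.
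> 2. If $p_t\ge1$, set $Z=x_tx_t^\top$.
> 3. Otherwise draw $\zeta_t\sim\mathrm{Bernoulli}(p_t)$. If $\zeta_t=0$, set $Z=0$. If $\zeta_t=1$, set
> $$P_t=I-\frac{x_tx_t^\top W_t^{-1}}{\tau_t},\qquad Z=P_tE_mP_t^\top-E_m+\frac{x_tx_t^\top}{p_t}.$$
> 4. If $Z\ne0$, upload it, and the server adds it to $\widehat C$.
> 5. Set $E_m\leftarrow E_m+Z-x_tx_t^\top$.

An upload consists of at most two vectors. Indeed, with $g=W_t^{-1}x_t/\tau_t$, line 3 gives

$$Z=x_tw^\top+wx_t^\top,\qquad w=\tfrac12\big(g^\top E_mg+1/p_t\big)x_t-E_mg.$$

The next lemma is the central step. The only structural property it needs from the metric is monotonicity.

**Lemma 4.3.** *Run Algorithm 3 with any positive definite $W_1\preceq W_2\preceq\cdots$ that does not depend on its coins. With probability at least $1-\delta/2$, for all $t\le T$,*

$$\pm(\widehat C_t-C_t)\preceq\theta\,(2\sqrt{M\gamma}+\gamma)\,W_t=\tfrac\varepsilon8W_t.$$

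**Remark 4.1.** DSMT also works in the asynchronous model of [6, 15], where the server only answers the active agent. A stale metric gives a value $p^{old}\ge p_t$. The agent draws a uniform $U\in[0,1)$ and stays silent if $U\ge p^{old}$. Otherwise it fetches the broadcasts it has missed and compares $U$ with $p_t$. Each such contact yields a new download or an upload, so the cost changes by a constant factor.

### 4.4 Many Agents

When $M>\varepsilon^{-2}$, plain sampling is cheaper than erasure, and the downloads become the main cost. We reduce them by computing scores in a lower dimension.

In the **projected protocol**, the parties share a uniformly random $G\in\{\pm n^{-1/2}\}^{n\times d}$, where $n=\lceil c(k+\gamma)\rceil$ for a large absolute constant $c$. They run Algorithm 2 on the rows $Gx_t$ and obtain $W'_t$. The active agent computes

$$\tau'_t=(Gx_t)^\top(W_t')^{-1}Gx_t,\qquad p_t=\min\{1,\ 2^{10}\gamma\tau'_t/\varepsilon^2\}.$$

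With probability $p_t$ it uploads $x_t/\sqrt{p_t}$, and the server adds the outer product of this vector to $\widehat C$.

**Lemma 4.4.** *With probability at least $1-\delta/2$ over $G$, we have $x_t^\top V_t^{-1}x_t\le32\tau_t'$ for all $t\le T$.*

## 5 Communication Analysis

**Theorem 5.1 (upper bounds).**

*(i) The deterministic protocol satisfies (1) and sends $O(Mk\Lambda/\varepsilon)$ vectors in $\mathbb R^d$.*

*(ii) DSMT satisfies (1) with probability at least $1-\delta$. The expected number of vectors in $\mathbb R^d$ that it sends is*

$$O\Big(k\Lambda\Big(M+\frac{\sqrt{M\gamma}+\gamma}\varepsilon\Big)\Big).$$

*(iii) The projected protocol satisfies (1) with probability at least $1-\delta$. It sends $O(Mk\Lambda)$ vectors of dimension $O(k+\gamma)$, and $O(k\Lambda\gamma/\varepsilon^2)$ vectors in $\mathbb R^d$ in expectation.*

*After a change of absolute constants, all three statements hold with $O(\log\kappa)$ bits per coordinate, where $\kappa=dMT\gamma(2+L^2/\lambda)/\varepsilon$.*

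**Theorem 5.2 (lower bounds).** *There is an absolute constant $\varepsilon_0>0$ such that the following holds. Let $d\ge8$, $\varepsilon\le\varepsilon_0$, $\delta\le1/100$, $T\ge Mk/\varepsilon$ and $L^2\ge4k^4\lambda$. Then:*

*(i) Every deterministic protocol for (1) costs $\Omega(Mkd/\varepsilon)$ bits.*

*(ii) Every randomized protocol costs $\Omega(kd\min\{\sqrt M/\varepsilon,\varepsilon^{-2}\})$ bits.*

*(iii) Every randomized protocol costs $\Omega(Mk^2/\log(2k))$ bits.*

*These bounds hold even if all parties know the round number and the schedule $(m_t)$.*

If $M\le\varepsilon^{-2}$, then $M\le\sqrt M/\varepsilon$, and we use DSMT. Otherwise we use the projected protocol. In the range of Theorem 5.2, the deterministic and randomized complexities are therefore

$$\widetilde\Theta(Mkd/\varepsilon)\qquad\text{and}\qquad\widetilde\Theta\big(kd\min\{\sqrt M/\varepsilon,\varepsilon^{-2}\}+Mk^2\big).$$

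## 6 Consequences

### 6.1 Additive Error

The original problem of [4] assumes $1\le\|x_t\|^2\le L^2$. It asks for a matrix $S_t$ with few rows such that $\|S_t^\top S_t-C_t\|\le\varepsilon\operatorname{tr}C_t$.

**Corollary 6.1.** *With probability at least $1-\delta$, the server can maintain such a matrix with $O(1/\varepsilon)$ rows at all times. The protocol sends $O(M\log(2TL^2))$ scalars and, in expectation,*

$$O\Big(\frac{\sqrt{M\gamma}+\gamma}{\varepsilon}\log(2TL^2)\Big)$$

*vectors. For $M\le\varepsilon^{-2}$, in the range of Theorem 5.2 with $k=\lambda=1$, this is optimal up to logarithmic factors.*

### 6.2 PCA and Spectral Approximation

**Corollary 6.2.** *Under (1), the projection $P$ onto the top $k$ eigenvectors of $\widehat C_t$ satisfies*

$$\operatorname{tr}((I-P)C_t)\le(1+8\varepsilon)\operatorname{tail}(C_t)+4\varepsilon k\lambda.$$

For $k=d$, condition (1) says that $\widehat C_t+\lambda I$ is a $(1\pm\varepsilon)$ spectral approximation of $C_t+\lambda I$. The randomized complexity of maintaining it is $\widetilde\Theta\big(d^2(M+\sqrt M/\varepsilon)\big)$.

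## 7 Conclusion

We have determined the deterministic and randomized communication complexity of distributed matrix tracking up to logarithmic factors. In particular, the $\sqrt M$ saving known for counts extends to matrices, including under relative error. The protocol rests on the monotonicity of a compensated double sketch, which allows rank-two corrections to replace a full reset. We have not optimized logarithmic factors or local memory, and the randomized protocols assume an oblivious stream.

## A Appendix

### A.1 Notation in Proof

Auxiliary symbols are local to each subsection. In the lower bounds we rescale so that $\lambda=1$, regard all coins $\omega$ as public, and denote the log by $\Gamma$. Its entropy is at most its expected length plus one. Mutual information $\mathrm I$ is measured in bits.

Fix $\omega$ and a schedule. The streams that produce a given log then form a *rectangle*, that is, a product of one set of row sequences per agent. The server's outputs are the same throughout the rectangle.

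### A.2 Technical Lemmas

The first lemma is the standard Chernoff argument for adapted matrices.

**Lemma A.1.** *Let $0\preceq Y_i\preceq I$ be a finite adapted sequence of $d\times d$ matrices. Put $Y=\sum_iY_i$ and $\bar Y=\sum_i\mathbb E_{i-1}Y_i$. For each $b>0$, with probability at least $1-2de^{-\gamma}$,*

$$\pm(Y-\bar Y)\preceq bY+(1+1/b)\gamma I.$$

*Proof.* For real $a$, convexity gives $e^{aY_i}\preceq I+(e^a-1)Y_i$. Hence $\log\mathbb E_{i-1}e^{aY_i}\preceq(e^a-1)\mathbb E_{i-1}Y_i$. Lieb's theorem implies $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}$ for fixed symmetric $H$ and random symmetric $X$ [17]. Applying this one step at a time yields

$$\mathbb E\operatorname{tr}\exp\big(aY-(e^a-1)\bar Y\big)\le d.$$

By Markov's inequality, $aY-(e^a-1)\bar Y\preceq\gamma I$ except with probability $de^{-\gamma}$. Take $a=b$ and $a=-b$. Since $b/(e^b-1)\ge1-b$ and $1/(1-e^{-b})\le1+1/b$, we obtain

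$$(1-b)Y-(\gamma/b)I\preceq\bar Y\preceq(1+b)Y+(1+1/b)\gamma I.\qquad\square$$

**Lemma A.2.** *There is an absolute constant $c_0$ with the following property. Let $r\ge1$ and $n\ge c_0(r+\gamma)$, let $G$ be uniform in $\{\pm n^{-1/2}\}^{n\times d}$, and let $A$ be a fixed matrix with $d$ rows. Each of the following holds with probability at least $1-e^{-\gamma}$:*

*(a) $\|A^\top G^\top GA-A^\top A\|\le\frac18(\|A\|^2+\|A\|_F^2/r)$.*

*(b) $\|GA\|_F^2\le2\|A\|_F^2$.*

Part (a) is the approximate matrix product theorem of [18] for sign matrices. Part (b) is Bernstein's inequality [23], because $\|GA\|_F^2$ averages $n$ independent variables of mean $\|A\|_F^2$ and subexponential norm $O(\|A\|_F^2)$.

**Lemma A.3** ([19]). *Let $D$ be a uniform bit. If $D=0$, let $a=0$ and let $y$ be a uniform bit. If $D=1$, exchange their roles. Suppose the transcript $\mathcal T$ of a private-coin two-party protocol determines $a\wedge y$ with error at most $\eta$ on each of the four inputs. Then $\mathrm I(a,y;\mathcal T\mid D)\ge(1-2\sqrt\eta)/4$.*

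### A.3 Proof of Lemma 4.1

Write $C=B+R+D$, where $D$ is the total removed in line 1. Each nonzero removal is $\sigma$ times a projection of rank $l$. Hence $0\preceq D\preceq\rho I$ and $\operatorname{tr}D=l\rho$. Each release raises $\operatorname{tr}B$ by more than $\alpha\nu_0$, so the procedure terminates.

**(a)** We have $\operatorname{tail}(D)\ge(l-k)\rho$, and superadditivity gives

$$\operatorname{tail}(B)+(l-k)\rho\le\operatorname{tail}(C).$$

Thus $\nu$ is doubled only when $\nu<\operatorname{tail}(C)/k$, which proves the bound on $\nu$. At termination, line 2 ensures $\rho\le k\nu/(l-k)\le\alpha\nu$. Together with (2), this gives $R+D\preceq\alpha B+2\alpha\nu I$.

**(b)** Let $\Phi=\ln\det(I+B/\nu)$, which starts at zero. A release raises $\Phi$ by more than $\ln(1+\alpha)\ge\alpha/2$.

Just before any release, $\operatorname{tail}(B)\le k\nu$. By interlacing, $\sum_{i>k+1}\sigma_i(B)\le k\nu$ therefore holds at all times. A doubling of $\nu$ lowers $\Phi$ by at most

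$$(k+1)\ln2+\sum_{i>k+1}\sigma_i(B)/\nu\le3k.$$

By (a), there are at most $\log_2(1+2\operatorname{tr}C/\nu_0)$ doublings. At termination, $\Phi\le k\ln(1+\operatorname{tr}C/\nu_0)+k$. These bounds give the stated number of releases.

**(c)** Now $l=2k$, and line 2 gives $\operatorname{tail}(B)\le k\nu$ and $\rho\le\nu$. Write $R=S^\top S$ with $S\in\mathbb R^{l\times d}$. Let $F$ be $B^{1/2}$ stacked on $\sqrt\nu I$, and put

$$K=[K_1,K_2]=S(F^\top F)^{-1}F^\top.$$

Then $S=K_1B^{1/2}+\sqrt\nu K_2$, and (2) gives $\|K\|\le1$. Since $K_2$ has $l$ rows,

$$\operatorname{tr}(\Pi R)=\|S\Pi\|_F^2\le2\operatorname{tr}(\Pi B)+2\nu l.$$

Adding $\operatorname{tr}(\Pi B)$ and $\operatorname{tr}(\Pi D)\le2k\nu$ completes the proof. $\square$

### A.4 Proof of Lemma 4.2

The matrix $W_t$ is monotone because $B^{ser}$ and $\Delta$ are. Put $\bar B=\sum_mB_m$ and $\bar\nu=\sum_m\nu_m$. The input of the server's sketch has covariance $\bar B$.

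**Comparison with $V_t$.** Lemma 4.1(a) gives $B^{ser}\preceq\bar B\preceq C_t$. With superadditivity, it also shows that $\bar\nu$ and $\nu^{ser}$ are each at most $\lambda+2\operatorname{tail}(C_t)/k$. Hence $\Delta\le4\lambda+8\operatorname{tail}(C_t)/k$, and $W_t\preceq8V_t$. In the other direction,

$$C_t\preceq2\bar B+2\bar\nu I\preceq4B^{ser}+(4\nu^{ser}+2\bar\nu)I\preceq4W_t.$$

Let $\Pi$ attain $\operatorname{tail}(B^{ser})$. Applying Lemma 4.1(c) to the agents and then to the server gives

$$\operatorname{tail}(C_t)\le3\operatorname{tr}(\Pi\bar B)+6k\bar\nu\le27k\nu^{ser}+6k\bar\nu\le27k\Delta.\tag{3}$$

Since $\lambda\le\Delta$, we get $V_t\preceq4W_t+28\Delta I\preceq32W_t$.

**Number of messages.** By Lemma 4.1(b), each of the $M+1$ sketches releases $O(k\Lambda)$ vectors. Only the server's vectors are broadcast. Each $\nu_m$ doubles $O(\Lambda)$ times, and so does $\Delta$.

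**Sum of scores.** Let $\Delta_t$ be the value of $\Delta$ after round $t$, and put $\Psi(C,\Delta)=\ln\det(I+C/\Delta)$. We have $C_t+\Delta_tI\preceq5W_t$. The determinant lemma and the inequality $u\le-\ln(1-u)$ give

$$\tfrac15x_t^\top W_t^{-1}x_t\le x_t^\top(C_t+\Delta_tI)^{-1}x_t\le\Psi(C_t,\Delta_t)-\Psi(C_{t-1},\Delta_t).$$

The right-hand sides sum to

$$\Psi(C_T,\Delta_T)+\sum_t\big[\Psi(C_{t-1},\Delta_{t-1})-\Psi(C_{t-1},\Delta_t)\big].$$

By (3), the first term is at most $k\Lambda+27k$, and each doubling of $\Delta$ contributes at most $k\ln2+27k$ to the sum. The total is $O(k\Lambda)$. $\square$

### A.5 Proof of Lemma 4.3

The algorithm maintains $\widehat C_t-C_t=\sum_mE_m$. Fix $t$, and let $\mathcal J$ be the set of rounds $s\le t$ with $0<p_s<1$. This set does not depend on the coins, and the other rounds leave all errors unchanged. A round $s\in\mathcal J$ acts on its agent's error by

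$$E\leftarrow P_s^{\zeta_s}E\,(P_s^{\zeta_s})^\top+(\zeta_s/p_s-1)\,x_sx_s^\top.$$

Let $Q_s$ be the product of $P_q^{\zeta_q}$ over the later rounds $q\in\mathcal J$ of the same agent, with later factors on the left. Define

$$z_s=(\theta W_t)^{-1/2}Q_sx_s,\qquad Y_s=\frac{\zeta_s}{p_s}z_sz_s^\top,\qquad Y=\sum_{s\in\mathcal J}Y_s,\qquad\bar Y=\sum_{s\in\mathcal J}z_sz_s^\top.$$

Unrolling the recursion gives

$$\widehat C_t-C_t=\theta\,W_t^{1/2}(Y-\bar Y)W_t^{1/2}.\tag{4}$$

**The erasures telescope.** Direct expansion shows that

$$P_sW_sP_s^\top=W_s-x_sx_s^\top/\tau_s.$$

Let $s'<s$ be consecutive rounds of one agent in $\mathcal J$, so that $Q_{s'}=Q_sP_s^{\zeta_s}$. For either value of $\zeta_s$,

$$\frac{\zeta_s}{\tau_s}Q_sx_sx_s^\top Q_s^\top=Q_sW_sQ_s^\top-Q_{s'}W_sQ_{s'}^\top\preceq Q_sW_sQ_s^\top-Q_{s'}W_{s'}Q_{s'}^\top.$$

The inequality uses $W_{s'}\preceq W_s$. In the agent's first round, the left side is at most $Q_sW_sQ_s^\top$. In its last round, $Q_s=I$ and $W_s\preceq W_t$. Summing over its rounds and using $\tau_s=\theta p_s$, we find that for every outcome of the coins,

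$$\sum_{s\in\mathcal J:\,m_s=m}Y_s\preceq I\qquad\text{for each agent }m.\tag{5}$$

In particular, $0\preceq Y_s\preceq I$ and $Y\preceq MI$.

**Concentration in reverse time.** Reveal the independent coins from the latest round to the earliest. The vector $z_s$ depends only on later coins, so it is known before $\zeta_s$ is revealed. The conditional mean of $Y_s$ is therefore $z_sz_s^\top$. Lemma A.1 with $b=\sqrt{\gamma/M}$ gives

$$\|Y-\bar Y\|\le2\sqrt{M\gamma}+\gamma$$

except with probability $2de^{-\gamma}=\delta/(2T)$. Substitute this in (4) and take a union bound over $t$. $\square$

### A.6 Proof of Lemma 4.4

Fix $t$ with $x=x_t\ne0$. Put $X=[x_1,\dots,x_t]$, $\mu=\lambda+\operatorname{tail}(C_t)/k$ and $\tau=x^\top V_t^{-1}x$. We use the ridge regression identity

$$x^\top(XX^\top+\mu I)^{-1}x=\min_a\big\{\|a\|^2+\|x-Xa\|^2/\mu\big\}.\tag{6}$$

Let $F=[X,\ x/\sqrt\tau]$ and $A=F(F^\top F+\mu I)^{-1/2}$. Then $\|A\|\le1$, and

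$$\|A\|_F^2\le\operatorname{tr}(FF^\top V_t^{-1})=\operatorname{tr}(C_tV_t^{-1})+1\le2k+1.$$

Apply Lemma A.2(a) with $r=2k+1$. Except with probability $e^{-\gamma}$, every $w$ satisfies $\|GFw\|^2\ge\frac34\|Fw\|^2-\frac\mu4\|w\|^2$. Taking $w=(-a,\sqrt\tau)$ gives, for every $a$,

$$\|a\|^2+\frac{\|G(x-Xa)\|^2}\mu\ge\frac34\Big(\|a\|^2+\frac{\|x-Xa\|^2}\mu\Big)-\frac\tau4\ge\frac\tau2.$$

By (6) for the projected rows, $(Gx)^\top(GC_tG^\top+\mu I)^{-1}Gx\ge\tau/2$.

Let $X_{[k]}$ be a best rank-$k$ approximation of $X$. By Lemma A.2(b), except with probability $e^{-\gamma}$,

$$\operatorname{tail}(GC_tG^\top)\le\|G(X-X_{[k]})\|_F^2\le2\operatorname{tail}(C_t).$$

Lemma 4.2 for the projected stream now gives $W'_t\preceq16(GC_tG^\top+\mu I)$. Hence $\tau_t'\ge\tau/32$. Over all $t$, the failure probability is at most $2Te^{-\gamma}\le\delta/2$. $\square$

### A.7 Proof of Theorem 5.1

**(i)** Sum Lemma 4.1(a) over the agents. With $\alpha=\varepsilon/4$, superadditivity gives

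$$0\preceq C_t-\widehat C_t\preceq\alpha C_t+2\alpha\big(\lambda+2\operatorname{tail}(C_t)/k\big)I\preceq\varepsilon V_t.$$

Lemma 4.1(b) bounds the number of uploads.

**(ii)** Correctness follows from Lemma 4.3 and $W_t\preceq8V_t$. Besides the messages of Algorithm 2, the expected number of uploads is at most $\sum_t\tau_t/\theta=O(k\Lambda/\theta)$.

**(iii)** Every $G$ satisfies $\|Gx_t\|^2\le dL^2$. Lemma 4.2 therefore bounds the low-dimensional messages and gives $\sum_t\tau_t'=O(k\Lambda)$. This proves the communication bound.

For correctness, fix a $G$ satisfying Lemma 4.4 and a time $t$, and put $\theta'=\varepsilon^2/(32\gamma)$. Rows with $p_s=1$ cause no error. Every other nonzero row with $s\le t$ has $p_s\ge x_s^\top V_t^{-1}x_s/\theta'$, because $V_s\preceq V_t$. For these rows, the matrices

$$Y_s=\frac{\mathbf 1[x_s\text{ is sampled}]}{\theta'p_s}\,V_t^{-1/2}x_sx_s^\top V_t^{-1/2}$$

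lie between $0$ and $I$, and their means sum to $\bar Y\preceq I/\theta'$. Lemma A.1 with $b=\varepsilon/4$ gives $(1-b)\|Y-\bar Y\|\le b/\theta'+2\gamma/b$. Hence $\theta'\|Y-\bar Y\|\le\varepsilon$, which is (1) at time $t$. A union bound over $t$ adds failure probability $\delta/2$.

**Finite precision.** Scalars are powers of two times a known number, so only exponents are sent. Each protocol sends at most $\operatorname{poly}(\kappa)$ vectors, and each can be taken to have squared norm at most $\lambda\operatorname{poly}(\kappa)$:

- A released vector has squared norm at most the trace of the input to its sketch.
- In Algorithm 3, $z_s$ does not depend on $\zeta_s$, so (5) implies $\|z_s\|\le1$. Thus $\|E_m\|\le T\theta\|W_T\|$ and $\|Z\|\le2T\theta\|W_T\|+L^2$. We send $Z$ as two signed outer products of scaled eigenvectors.
- In the projected protocol, $\|x_t\|^2/p_t\le\max\{L^2,\theta'\|V_t\|\}$ on the event of Lemma 4.4. Outside that event we clip the vector.

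With $O(\log\kappa)$ bits per coordinate, the nuclear norms of all rounding errors in the outer products therefore sum to at most $\varepsilon\lambda/2$.

In Algorithm 2, the server sketches the rounded uploads, and $W_t$ is built from the rounded broadcasts. It is still monotone and determined by the input of Algorithm 2. Each matrix inequality in the comparison part of A.4 changes by $O(\lambda)I$, and each trace or tail bound changes by $O(\lambda)$. Since $\Delta\ge\lambda$ and $V_t\succeq\lambda I$, Lemma 4.2 holds with other absolute constants. We rescale $\theta$ and the sampling probabilities accordingly.

For uploads that enter $\widehat C$, agents update their states with the unrounded values, so rounding errors do not feed back. Running the protocols with $\varepsilon/2$ then gives (1). $\square$

### A.8 Proof of Theorem 5.2(i)

Let $N=\lfloor k/(256\varepsilon)\rfloor$, which is at least $2$ for $\varepsilon\le1/512$. The stream has $N$ steps. In each step, every agent in turn receives a row from $\mathcal Q=\{\pm d^{-1/2}\}^d$.

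Suppose the cost is at most $MNd/8-1$. Then some log corresponds to a rectangle $\prod_mA_m$, with $A_m\subseteq\mathcal Q^N$, of density at least $e^{-MNd/8}$. Let $A_{mi}$ be the projection of $A_m$ to step $i$, and let $e^{-b_{mi}}$ be its density. Since $A_m\subseteq\prod_iA_{mi}$, we have $\sum_{m,i}b_{mi}\le MNd/8$. Fix a step $i$ with $\sum_mb_{mi}\le Md/8$.

Draw $u$ uniformly from $\mathcal Q$. Let $x_m(u)$ be a nearest point of $A_{mi}$, at Hamming distance $f_m$ from $u$. McDiarmid's inequality gives

$$e^{-b_{mi}}=\Pr[f_m=0]\le e^{-2(\mathbb Ef_m)^2/d}.$$

Hence $\mathbb E\langle x_m(u),u\rangle=1-2\mathbb Ef_m/d\ge1-\sqrt{2b_{mi}/d}$. The average of the right side over $m$ is at least $1/2$, so Jensen's inequality gives

$$\mathbb E\sum_m\langle x_m(u),u\rangle^2\ge M/4.$$

The rectangle contains a stream whose rows in step $i$ are the $x_m(u)$. Denote its covariance by $C^u_t$. Also fix one stream of the rectangle independently of $u$, with covariance $C_t^0$.

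The two streams have the same outputs, and for both, $\lambda+\operatorname{tail}/k\le\mu_0:=1+MN/k$. Put $g_t=|u^\top(C_t^u-C_t^0)u|$. By (1), $g_t\le\varepsilon(g_t+2u^\top C^0_tu+2\mu_0)$, and so

$$g_t\le4\varepsilon(u^\top C_t^0u+\mu_0).$$

Apply this just before and just after step $i$, and take expectations using $\mathbb Euu^\top=I/d$. We obtain

$$\frac M8\le\frac M4-\frac Md\le8\varepsilon\Big(\frac{MN}d+\mu_0\Big)\le8\varepsilon+\frac{16\varepsilon MN}k\le\frac1{64}+\frac M{16},$$

which is false. The cost therefore exceeds $MNd/8-1=\Omega(Mkd/\varepsilon)$. $\square$

### A.9 Proof of Theorem 5.2(ii)

Let $r=\min\{k,\lfloor d/2\rfloor\}\ge k/3$ and $n=d-r\ge d/2$. For a small absolute constant $c_1$, put

$$M'=\min\{M,\lfloor(c_1/\varepsilon)^2\rfloor\},\qquad N=\Big\lfloor\frac{c_1}{\varepsilon\sqrt{M'}}\Big\rfloor,\qquad J=Nrn.$$

Both $M'$ and $N$ are at least one when $\varepsilon\le c_1$. In each phase $h\le N$, agent $m\le M'$ receives the rows $(e_i,\ \xi_{mhi}/\sqrt n)$ for $i\le r$. Here the $\xi_{mhi}\in\{\pm1\}^n$ are independent and uniform. Let $\xi_m\in\{\pm1\}^J$ collect the signs of agent $m$.

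**The server estimates $\sum_m\xi_m$.** A random $NM'r\times n$ sign matrix has squared operator norm $O(NM'r+n)$ with probability at least $0.99$ [23, Theorem 4.4.5]. Also $\operatorname{tr}C_t/k\le2NM'$. On this event, $\|V_t\|\le c_2NM'$ for all $t$, where $c_2\ge2$ is an absolute constant independent of $c_1$.

In phase $h$, the off-diagonal $r\times n$ block of $\sqrt n\,C_t$ grows by the sum of the agents' sign matrices. Under (1), the difference of two outputs estimates this sum with operator error at most $2\varepsilon c_2NM'\sqrt n$. Its squared Frobenius error is then at most $4c_1^2c_2^2M'rn$. Set $c_1=1/(16c_2)$. There is thus a function $\hat s$ of $(\Gamma,\omega)$ with

$$\Pr\Big[\big\|\hat s-\textstyle\sum_m\xi_m\big\|^2\le M'J/64\Big]\ge0.98.$$

Given $(\Gamma,\omega)$, the $\xi_m$ are independent, by the rectangle property. Draw a conditionally independent copy $(\xi'_m)$ and put $u_m=\xi_m-\xi'_m$. Then

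$$\Pr\Big[\big\|\textstyle\sum_mu_m\big\|^2\le M'J/16\Big]\ge0.96.\tag{7}$$

**A short log leaves too much variance.** Suppose the cost is at most $M'J/6-1$, and let $\mu_{mj}=\mathbb E[(\xi_m)_j\mid\Gamma,\omega]$. The signs are independent, so their mutual informations with $(\Gamma,\omega)$ sum to at most $M'J/6$. Pinsker's inequality gives

$$\sum_{m,j}\mathbb E\mu_{mj}^2\le2\ln2\cdot M'J/6\le M'J/4.$$

Hence $U=\sum_m\|u_m\|^2$ has mean $2\sum_{m,j}\mathbb E(1-\mu_{mj}^2)\ge\frac32M'J$. Since $U\le4M'J$, it follows that $\Pr[U\ge M'J/2]\ge2/7$.

Exchanging $\xi_m$ with $\xi'_m$ for any set of agents preserves the joint law. Therefore $\|\sum_mu_m\|^2$ is distributed as $F=\|\sum_m\eta_mu_m\|^2$, where the $\eta_m$ are fresh uniform signs. Given the $u_m$, we have $\mathbb EF=U$ and $\mathbb EF^2\le3U^2$. The Paley–Zygmund inequality gives $F\ge U/4$ with conditional probability at least $3/16$. Thus

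$$\Pr[F\ge M'J/8]\ge3/56>0.04,$$

which contradicts (7). For small $\varepsilon_0$, the cost therefore exceeds $M'J/6-1=\Omega(\sqrt{M'}\,kd/\varepsilon)$, as claimed. $\square$

### A.10 Proof of Theorem 5.2(iii)

**Bounded $k$.** Here it suffices to prove $\Omega(M)$; compare [3, Theorem 2.3]. Give each agent one row, either $0$ or $2e_1$. Run the protocol with the same coins on the stream of all zeros and on the stream of all $2e_1$. If the cost is at most $M/4$, some agent's link is silent in both runs with probability at least $1/2$.

On that event, the stream in which only this agent receives $2e_1$ has the same log as the all-zero stream. No output is correct for both streams, which contradicts $\delta\le1/100$.

For the rest of the proof let $n=\lfloor k/2\rfloor$ and $r=\lfloor n/(40\log_2(n+1))\rfloor$, and assume that $k$ is large enough that $r\ge1$.

**The stream.** Take strings $y_1,\dots,y_r\in\{0,1\}^n$ and, for each agent $m$, strings $a^m_1,\dots,a^m_r\in\{0,1\}^n$. In stage $s=1,\dots,r$, each agent $m$ in turn receives

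$$2\sqrt k\,\Big(a_s^m,\ -\sum_{q>s}\langle a_s^m,y_q\rangle e_q,\ 0\Big)\in\mathbb R^n\times\mathbb R^r\times\mathbb R^{d-n-r}.$$

These rows have squared norm at most $4k^4$. They use at most $k$ coordinates, so $V_t=C_t+I$.

The vector $w_s=(y_s,e_s,0)$ has $\|w_s\|^2\le k$ and is orthogonal to every row of an earlier stage. At the end of stage $s$, therefore,

$$w_s^\top C_tw_s=4k\sum_m\langle a_s^m,y_s\rangle^2.$$

Let $o_s$ indicate that $w_s^\top\widehat C_tw_s>k$ at that time. Under (1), $o_s=1$ exactly when some $a^m_s$ intersects $y_s$.

**The distribution.** Let the triples $(D_{si},a_{si},y_{si})$, for $s\le r$ and $i\le n$, be independent with the law of Lemma A.3. Write $D,\mathbf a,\mathbf y$ for the three arrays. Draw $\mathbf y$ from its marginal law, and then draw $\mathbf a^1,\dots,\mathbf a^M$ independently from the law of $\mathbf a$ given $\mathbf y$.

For some agent $j$, the log $\Gamma_j$ of its link has expected length at most $\mathrm{cost}/M$. Identify $\mathbf a^j$ with $\mathbf a$, and define

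$$H=(\langle a_p,y_q\rangle)_{p<q},\qquad\mathcal T=(\omega,H,\Gamma_j,o_1,\dots,o_r).$$

The coins $\omega$ are independent of the inputs. Hence both $\mathrm I(\mathbf a;\mathcal T\mid D,\mathbf y)$ and $\mathrm I(\mathbf y;\mathcal T\mid D,\mathbf a)$ are at most the entropy of $(H,\Gamma_j,o_1,\dots,o_r)$, which is at most

$$h:=\mathrm{cost}/M+1+r^2\log_2(n+1).$$

**Each coordinate yields a protocol for AND.** Fix $(s,i)$, all entries of $D$ other than $D_{si}$, and the value of

$$K_s=(a_1,\dots,a_{s-1},\ y_{s+1},\dots,y_r).$$

Alice receives the bit $y_{si}$ and Bob receives $a_{si}$. Given the fixed entries of $D$, all remaining bits are independent. Alice can therefore complete $\mathbf y$ privately, and Bob can complete $\mathbf a$ privately.

Every entry $\langle a_p,y_q\rangle$ of $H$ is known to one of them. If $p<s$, Alice knows both strings. If $p\ge s$, then $q>s$, and Bob knows both. They announce these entries, after which Bob knows all rows of agent $j$.

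Alice draws and announces $\omega$. She privately samples $\mathbf a^m$ given $\mathbf y$ for every $m\ne j$, and simulates those agents and the server. Bob simulates agent $j$. Finally, Alice announces $o_1,\dots,o_r$. The headers in $\Gamma_j$ determine all silent turns, so the transcript is equivalent to $\mathcal T$.

The only possible intersection in stage $s$ is at coordinate $i$ of agent $j$. Thus $o_s=a_{si}\wedge y_{si}$ with probability at least $0.99$ on each of the four inputs. When the two bits have the law of Lemma A.3, the simulation reproduces the distribution above, conditioned on the fixed values. Applying that lemma and averaging over the fixed values gives

$$\mathrm I(a_{si};\mathcal T\mid D,K_s)+\mathrm I(y_{si};\mathcal T\mid D,K_s)=\mathrm I(a_{si},y_{si};\mathcal T\mid D,K_s)\ge\tfrac15.\tag{8}$$

The equality holds because one of the two bits is constant given $D$.

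**Summing over coordinates.** Given $D$, all bits of $\mathbf a$ and $\mathbf y$ are independent. Hence

$$\sum_i\mathrm I(a_{si};\mathcal T\mid D,K_s)\le\mathrm I(a_s;\mathcal T\mid D,K_s)\le\mathrm I(a_s;\mathcal T\mid D,\mathbf y,a_1,\dots,a_{s-1}).$$

By the chain rule, the right-hand sides sum over $s$ to $\mathrm I(\mathbf a;\mathcal T\mid D,\mathbf y)\le h$. The same argument, with the stages in reverse order, bounds the terms in $y_{si}$ by $h$. Summing (8) therefore gives $rn/5\le2h$.

By the choice of $r$, we have $r^2\log_2(n+1)\le rn/40$ and $1\le rn/40$. It follows that

$$\mathrm{cost}\ge Mrn/20=\Omega(Mk^2/\log k).\qquad\square$$

### A.11 Proofs of the Corollaries

**Corollary 6.1.** Each agent rounds the trace of its local covariance down to a power of two and reports every change. The server rounds the sum of these values down to a power of two $F_t$ and broadcasts every change. This takes $O(M\log(2TL^2))$ scalars. The sequence $F_t$ is nondecreasing, and $\operatorname{tr}C_t/4\le F_t\le\operatorname{tr}C_t$.

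Run Algorithm 3 with $W_t=F_tI$ in place of Algorithm 2. Then

$$\sum_t\tau_t\le4\sum_t\frac{\|x_t\|^2}{\operatorname{tr}C_t}\le4\big(1+\ln(TL^2)\big),$$

which bounds the expected number of uploads. Lemma 4.3 gives $\|\widehat C_t-C_t\|\le\frac\varepsilon8\operatorname{tr}C_t$.

To form $S_t^\top S_t$, keep the positive parts of the $\lceil8/\varepsilon\rceil$ largest eigenvalues of $\widehat C_t$. By Weyl's inequality, each discarded eigenvalue has magnitude at most $\frac\varepsilon4\operatorname{tr}C_t$. The total error is thus below $\varepsilon\operatorname{tr}C_t$.

For optimality, take $k=1$ in A.8 and A.9. The rows there have squared norms $1$ and $2$, and the traces are at most $\mu_0$ and $c_2NM'$ respectively. The additive guarantee therefore implies every error bound used in those proofs. $\square$

**Corollary 6.2.** Let $P^*$ be an optimal rank-$k$ projection for $C_t$. Put $f=\operatorname{tr}((I-P)C_t)$ and $f^*=\operatorname{tail}(C_t)$. Since $P$ is optimal for $\widehat C_t$,

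$$f-f^*\le\operatorname{tr}\big((P^*-P)(C_t-\widehat C_t)\big).$$

Let $\Pi$ project onto the sum of the two ranges. Then $P^*-P=(\Pi-P)-(\Pi-P^*)$ is a difference of projections of rank at most $k$. By (1),

$$f-f^*\le\varepsilon\operatorname{tr}((\Pi-P)V_t)+\varepsilon\operatorname{tr}((\Pi-P^*)V_t)\le\varepsilon(f+3f^*+2k\lambda).$$

Rearranging and using $\varepsilon\le1/2$ proves the claim. $\square$
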